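# Near-Optimal Contextual Search and Pricing with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual search and contextual pricing when the hidden value is an unknown monotone Lipschitz function of an unknown linear score. Contexts are chosen adversarially from the $d$-dimensional unit ball, and the learner receives one comparison bit in each of $T$ rounds. We determine the minimax regret of both problems up to polylogarithmic factors in $T$. It is $\tilde\Theta(\sqrt{\min\{d,T\}})$ for the symmetric loss and $\tilde\Theta(\min\{d^{1/4}\sqrt T,\,T^{2/3}\})$ for the pricing loss. Both rates are attained in polynomial time. For the symmetric loss, the regret is $O(\sqrt d\log^{3/2}T)$, and each corrupted answer adds only a constant. The algorithms learn the score and the inverse link together through a sequence of convex programs.

## 1. Introduction

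Contextual search is an online learning task in which a learner sees a context, guesses a hidden value, and is told only whether the guess was too high. Two losses are standard. The symmetric loss is the distance between the guess and the value. The pricing loss treats the guess as a posted price, so that a guess above the value forfeits the whole sale.

The task is well understood when the value is linear in the context (Lobel et al., 2018; Paes Leme and Schneider, 2018; Liu et al., 2021). Log-linear and logistic valuations pass the linear score through a link function. If the link is known and invertible, the learner can undo it and return to the linear case (Cohen et al., 2020).

An unknown link removes this reduction. The learner no longer knows which score a guess is being compared with, and the class of value functions becomes non-convex and infinite-dimensional. One can treat the value as an arbitrary Lipschitz function, but the regret then has order $T^{(d-1)/d}$ or $T^{d/(d+1)}$, depending on the loss (Mao et al., 2018). Methods for general hypothesis classes enumerate covers, which are exponentially large here. To our knowledge, the optimal regret for an unknown link has remained open, as has the existence of an efficient algorithm with polylogarithmic symmetric regret.

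We settle both questions up to logarithmic factors. We describe the link by the scores at which it crosses a grid of values, which makes each comparison linear in the parameters. After each update, the learner adds a penalty that holds the new parameters in place. It releases the penalty if later data move the parameters far enough. Released penalties pay for their own updates, and monotonicity limits the number of penalties that are never released.

### 1.1 Contributions of the Paper

1. A convex learning procedure for weights and thresholds whose error bound is logarithmic in the number of thresholds (Section 3).
2. A polynomial-time algorithm with symmetric regret $O(\min\{\sqrt d\log^{3/2}T,\sqrt{T\log T}\}+C)$, where $C$ is the unknown number of corrupted answers (Section 5.1).
3. A polynomial-time algorithm with pricing regret $O(\min\{d^{1/4}\sqrt T\log^{3/4}T,\ T^{2/3}\log^{1/3}T\})$ (Section 5.2).
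4. Lower bounds that match both guarantees for all $d$ and $T$, up to polylogarithmic factors in $T$ (Section 5.3).

### 1.2 Paper Organization

Section 2 defines the problem and reviews earlier methods. Section 3 develops the threshold learner, and Section 4 turns it into rules for guessing and pricing. Section 5 proves the regret bounds. Section 6 bounds the running time.

## 2. Preliminaries and Related Works

### 2.1 Contextual Search with an Unknown Link

Let $\mathbb B^d$ be the Euclidean unit ball. An adversary fixes a vector $w^*\in\mathbb B^d$ and a nondecreasing 1-Lipschitz link $u:[-1,1]\to[0,1]$. Neither is revealed. In round $t=1,\dots,T$, the adversary chooses a context $x_t\in\mathbb B^d$, possibly depending on earlier rounds. The hidden value is
$$y_t=u(w^*\cdot x_t).$$
The learner sees $x_t$, posts $p_t\ge0$, and receives the answer $+1$ if $y_t\ge p_t$ and $-1$ otherwise. We consider two losses:

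1. **Symmetric loss**, $|y_t-p_t|$.
2. **Pricing loss**, $y_t-p_t\,I(p_t\le y_t)$.

The regret is the expected total loss. A round is *corrupted* if the adversary flips its answer, which it may do after seeing $p_t$. Answers are uncorrupted unless stated otherwise.

We assume $T\ge2$ and write $\Lambda=\ln(1+4T)$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and we do not optimize them. An $L$-Lipschitz link with known $L\ge1$ is handled by dividing values and prices by $L$, which multiplies the upper bounds by $L$.

### 2.2 Existing Methods

#### 2.2.1 Linear Values

Liu et al. (2021) obtain symmetric regret $O(d\log d)$ and pricing regret $O(d\log\log T+d\log d)$ in polynomial time. Paes Leme et al. (2022) obtain symmetric regret $O(C+d\log T)$ under corruptions. Sakaue (2026) gives an efficient algorithm with $\mathrm{poly}(d)$ regret under random comparison noise. All of these results assume a linear value. The familiar $\Omega(d)$ lower bound for the symmetric loss uses weights in a cube, and it rescales to $\Omega(\sqrt d)$ for the unit ball.

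#### 2.2.2 General Value Functions

For Lipschitz values and $d\ge2$, Mao et al. (2018) obtain the rates $T^{(d-1)/d}$ and $T^{d/(d+1)}$ mentioned above. Liu et al. (2021) obtain symmetric regret $O(D^2)$ for classes of covering dimension $D$ by maintaining explicit covers. Our class has $\varepsilon$-entropy of order at least $1/\varepsilon$, so its covering dimension is infinite. Doron-Arad et al. (2026) bound the cumulative loss by an entropy integral. Their learner observes the value itself, and their general method need not be efficient.

#### 2.2.3 Single-Index Models

Efficient algorithms for an unknown monotone link are available for independent labeled samples (Kalai and Sastry, 2009; Kakade et al., 2011; Hu et al., 2024). Rakhlin et al. (2015) prove online learnability with full feedback by a non-constructive argument. Semiparametric pricing (Fan et al., 2024) concerns a different model, in which a linear value is perturbed by random noise of unknown law.

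### 2.3 Techniques from Earlier Work

Working jointly with a weight vector and thresholds is standard in ordinal regression (McCullagh, 1980; Crammer and Singer, 2001; Fathony et al., 2018). Our potential argument is a form of be-the-leader analysis (Kalai and Vempala, 2005). The idea of withdrawing curvature after the iterate has moved away goes back to constraint dropping in cutting-plane methods (Atkinson and Vaidya, 1995). We also recall its use for $O(\sqrt d)$ regret in online inverse linear optimization (Gupta et al., 2026), and we claim no novelty for that rate in the linear case. Our pricing arguments use the exploration trade-off of apple tasting (Helmbold et al., 2000).

The main new step is Lemma 6, a counting argument in the style of the eluder dimension (Russo and Van Roy, 2013). It relies on the following form of the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

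**Lemma 1.** *Let $c_1,\dots,c_N\in\mathbb R^D$ satisfy $\|c_j\|^2\le B$, and let $\lambda>0$ and $0<\kappa\le1$. The number of indices $j$ for which some $v\ne0$ satisfies*
$$(v\cdot c_j)^2\ge\kappa\Big(\lambda\|v\|^2+\sum_{l<j}(v\cdot c_l)^2\Big)$$
*is at most $(2D/\kappa)\ln(1+NB/(\lambda D))$.*

**Proof.** Let $V_j=\lambda I+\sum_{l\le j}c_lc_l^\top$. For each such $j$, the Cauchy–Schwarz inequality gives $c_j^\top V_{j-1}^{-1}c_j\ge\kappa$. Hence $\det V_j/\det V_{j-1}\ge1+\kappa\ge e^{\kappa/2}$. The determinant never decreases, starts at $\lambda^D$, and ends at no more than $(\lambda+NB/D)^D$. ∎

## 3. Threshold Learning Formulation

### 3.1 Threshold Representation

Fix an integer $k\ge2$. Our parameters are pairs $\theta=(w,\nu)$ in the convex set
$$\Theta=\mathbb B^d\times\Big\{\nu\in\mathbb R^k:\ \sum_{i=1}^k\nu(i)=1,\ \ \nu(i)\ge\tfrac1{4k}\text{ for all }i\Big\}.$$
We write $\nu(I)=\sum_{i\in I}\nu(i)$ and define thresholds
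$$\tau_i(\nu)=-2+4\,\nu(\{1,\dots,i\}),\qquad i=0,\dots,k.$$
The threshold $\tau_i$ represents the score at which the value reaches $i/k$.

A *cut* is a triple $(x,i,\sigma)$ with $x\in\mathbb B^d$, level $i\in\{1,\dots,k-1\}$, and sign $\sigma\in\{\pm1\}$. Its *margin* is the affine function
$$r(\theta)=\sigma\,(w\cdot x-\tau_i(\nu))\in[-3,3].$$
Let $y=u(w^*\cdot x)$. The cut is *valid* if either $\sigma=+1$ and $y\ge i/k$, or $\sigma=-1$ and $y<i/k$. The next lemma shows that the true margin of a valid cut bounds the error in value.

**Lemma 2.** *There is a $\theta^*\in\Theta$ such that every valid cut satisfies $r(\theta^*)\ge|y-i/k|$.*

**Proof.** Extend $u$ linearly on $[-2,-1]$ and $[1,2]$ so that $u(-2)=0$ and $u(2)=1$. The extension is nondecreasing and 1-Lipschitz. Set $\tau_0^*=-2$, $\tau^*_k=2$, and $\tau_i^*=\min\{z:u(z)\ge i/k\}$ for $0<i<k$.

Then $u(\tau_i^*)=i/k$ for all $i$, so $\tau^*_i-\tau^*_{i-1}\ge1/k$. Therefore $\nu^*(i)=(\tau_i^*-\tau^*_{i-1})/4$ defines a point $\theta^*=(w^*,\nu^*)\in\Theta$. For $0<i<k$, we have $y\ge i/k$ exactly when $w^*\cdot x\ge\tau_i^*$. A valid cut thus has $r(\theta^*)=|w^*\cdot x-\tau_i^*|\ge|y-i/k|$. ∎

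### 3.2 Learning with Releasable Anchors

The threshold learner processes an arbitrary sequence of $n\le T$ cuts $(x_t,i_t,\sigma_t)$ with margins $r_t$. Within Section 3, $t$ indexes cuts rather than rounds. For $\alpha,\rho>0$, define a regularizer and a Huber function by
$$R(\theta)=\alpha\Big(\tfrac12\|w\|^2+\sum_i\nu(i)\ln(k\nu(i))\Big),\qquad
H_\rho(z)=\begin{cases}z^2/(24\rho)&|z|\le6\rho,\\ |z|/2-3\rho/2&|z|>6\rho.\end{cases}$$
Both are convex and continuously differentiable. They satisfy $0\le R\le\alpha(\frac12+\ln k)$ and $H_\rho(z)\le|z|/2$.

**Definition 3.** The **threshold learner** starts with $F_0=R$ and its minimizer $\theta_0=(0,\text{uniform})$. It processes cut $t$ in four steps.

1. *Update.* Let $G_t=F_{t-1}-r_t$. Find $\theta_t=(w_t,\nu_t)\in\Theta$ such that
$$\langle\nabla G_t(\theta_t),\theta-\theta_t\rangle\ge-1/T\quad\text{for all }\theta\in\Theta.\tag{1}$$
Set $\rho_t=r_t(\theta_t)-r_t(\theta_{t-1})$ and $f_t(\theta)=r_t(\theta)-r_t(\theta_t)$.
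2. *Anchor.* If $\rho_t>1/T$, declare $t$ active and give it the penalty $P_t(\theta)=H_{\rho_t}(f_t(\theta))$. Otherwise set $P_t=0$.
3. *Release.* Every active $s$ with $|f_s(\theta_t)|>6\rho_s$ becomes permanently inactive. Its penalty is replaced by the affine function
$$P_s(\theta)=\tfrac12\operatorname{sign}(f_s(\theta_t))\,f_s(\theta)-\tfrac32\rho_s.$$
4. *Rebuild.* With the current penalties, set $F_t=R+\sum_{s\le t}(P_s-f_s)$.

Let $A$ be the set of cuts that are still active after step $n$. For a comparator $\theta\in\Theta$, define
$$a_t=r_t(\theta)-r_t(\theta_{t-1}),\qquad\psi(a)=a-|a|/2.$$
The function $\psi$ is increasing and $\frac32$-Lipschitz, and it equals $a/2$ for $a\ge0$. We first show that only the cuts in $A$ need to be paid for.

**Lemma 4.** *For every $\theta\in\Theta$,*
$$\sum_{t=1}^n\psi(a_t)\le R(\theta)+\tfrac52+\tfrac32\sum_{t\in A}\rho_t.$$

**Proof.** At $\theta_t$, the new penalty has value zero and gradient zero. A penalty released at step $t$ is replaced by its tangent at $\theta_t$. Hence $F_t(\theta_t)=F_{t-1}(\theta_t)$ and $\nabla F_t(\theta_t)=\nabla G_t(\theta_t)$. By Eq. (1),
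$$\langle\nabla F_t(\theta_t),\theta'-\theta_t\rangle\ge-1/T\quad\text{for all }\theta'\in\Theta.\tag{2}$$
This also holds for $t=0$. Convexity gives $F_t(\theta')\ge F_t(\theta_t)-1/T$. Since $F_1(\theta_1)=R(\theta_1)\ge0$, induction yields $F_n(\theta)\ge-n/T\ge-1$.

We now bound each term of $F_n(\theta)$. Write $f=f_t(\theta)$, so that $a_t=f+\rho_t$. There are three cases:

1. If $t$ was released, then $P_t(\theta)-f\le-\psi(f)-\frac32\rho_t\le-\psi(a_t)$.
2. If $t\in A$, then $P_t(\theta)-f\le-\psi(f)\le-\psi(a_t)+\frac32\rho_t$.
3. If $t$ was never active, then $a_t\le f+1/T$, so $P_t(\theta)-f\le-\psi(f)\le-\psi(a_t)+\frac3{2T}$.

Summing these bounds and using $F_n(\theta)\ge-1$ proves the claim. ∎

### 3.3 Counting the Surviving Anchors

A cut in $A$ stays in the quadratic part of its penalty:
$$|f_s(\theta_t)|\le6\rho_s\qquad\text{for all }s\in A\text{ and }s\le t\le n.\tag{3}$$
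It therefore restricts every later update. For a fixed step $t$, we write $\Delta$ for the change in a quantity from $\theta_{t-1}$ to $\theta_t$, and we set
$$e_s=\Delta w\cdot x_s-\Delta\tau_{i_s},\qquad h^2=\sum_i\Big(\sqrt{\nu_t(i)}-\sqrt{\nu_{t-1}(i)}\Big)^2.$$

**Lemma 5.** *Every $t\in A$ satisfies $|e_t|=\rho_t\le15/\alpha$ and*
$$\alpha\|\Delta w\|^2+4\alpha h^2+\sum_{s\in A,\ s<t}\frac{e_s^2}{12\rho_s}\le3\rho_t.\tag{4}$$

**Proof.** Add Eq. (1) at $\theta=\theta_{t-1}$ to Eq. (2) for step $t-1$ at $\theta'=\theta_t$. This gives
$$\langle\nabla F_{t-1}(\theta_t)-\nabla F_{t-1}(\theta_{t-1}),\ \theta_t-\theta_{t-1}\rangle\le\rho_t+2/T\le3\rho_t.$$
Each convex summand of $F_{t-1}$ contributes a nonnegative amount to the left side. By Eq. (3), the penalty of $s\in A$ with $s<t$ contributes exactly $e_s^2/(12\rho_s)$. The regularizer contributes at least $\alpha\|\Delta w\|^2+4\alpha h^2$, because $(p-q)\ln(p/q)\ge4(\sqrt p-\sqrt q)^2$. This proves Eq. (4).

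The identity $|e_t|=\rho_t$ holds by definition. The entries of $\Delta\nu$ sum to zero, so $|\Delta\tau_i|\le2\|\Delta\nu\|_1\le4h$. Hence
$$\rho_t\le\|\Delta w\|+4h\le\sqrt{5(\|\Delta w\|^2+4h^2)}\le\sqrt{15\rho_t/\alpha},$$
which gives $\rho_t\le15/\alpha$. ∎

Applying Lemma 1 directly to Eq. (4) would give a bound in terms of $d+k$, which is useless when $k=T$. The next lemma removes $k$. We group cuts at neighboring levels. If the thresholds in a group are close together, they move almost rigidly, so a large update must change $w$ in a new direction. If they are far apart, their spread is nearly an affine function of $w$, and this can happen for only a limited number of groups.

**Lemma 6.** *Suppose $\alpha\ge10^6\sqrt{d\Lambda}$ and $1/T\le\varepsilon\le15/\alpha$. Then $A_\varepsilon=\{t\in A:\varepsilon<\rho_t\le2\varepsilon\}$ has size $O(d\Lambda/(\alpha\varepsilon))$.*

**Proof.** Sort $A_\varepsilon$ by level, breaking ties arbitrarily. Divide the list into $M$ consecutive blocks of 577 cuts, leaving out at most 576. Let $t_l$ be the latest cut in block $l$, and number the blocks so that $t_1<\dots<t_M$. Let $B_l$ contain the other 576 cuts of block $l$.

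Let $s_l^-$ and $s_l^+$ be the first and last cuts of block $l$ in the sorted list, and put
$$I_l=\{i:\ i_{s_l^-}<i\le i_{s_l^+}\}.$$
The sets $I_l$ are disjoint. Set $\mu=\alpha\varepsilon/6400<1$. We call block $j$ *light* if $\nu_{t_j}(I_j)\le\mu$ and *heavy* otherwise, and we count the two kinds separately.

**Case 1: light blocks.** Define
$$b_l=x_{t_l}-\frac1{576}\sum_{s\in B_l}x_s,\qquad\text{so that }\|b_l\|\le2.$$
Fix a light block $j$, and take $\Delta$, $e_s$ and $h$ at step $t=t_j$. Eq. (4) gives
$$\|\Delta w\|^2\le\frac{6\varepsilon}\alpha,\qquad h^2\le\frac{3\varepsilon}{2\alpha},\qquad\sum_{s\in A_\varepsilon,\ s<t}e_s^2\le144\varepsilon^2.\tag{5}$$
For $l\le j$, decompose $\Delta w\cdot b_l=E_l+Z_l$, where
$$E_l=e_{t_l}-\frac1{576}\sum_{s\in B_l}e_s,\qquad Z_l=\Delta\tau_{i_{t_l}}-\frac1{576}\sum_{s\in B_l}\Delta\tau_{i_s}.$$
All cuts in blocks $1,\dots,j$, except $t$ itself, precede $t$. Using $|e_t|>\varepsilon$, Eq. (5) and the Cauchy–Schwarz inequality, we obtain
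$$|E_j|\ge\varepsilon-\frac{12\varepsilon}{24}=\frac\varepsilon2,\qquad\sum_{l<j}E_l^2\le\Big(1+\frac1{576}\Big)144\varepsilon^2\le(13\varepsilon)^2.$$

Let $h_l^2$ be the part of the sum defining $h^2$ that comes from $I_l$, so that $\sum_l h_l^2\le h^2$. Again by Cauchy–Schwarz,
$$|Z_l|\le4\sum_{i\in I_l}|\Delta\nu(i)|\le4h_l\Big(\sqrt{\nu_t(I_l)}+\sqrt{\nu_{t-1}(I_l)}\Big).$$
In particular, $\sum_{l<j}Z_l^2\le64h^2\le100\varepsilon/\alpha$. The triangle inequality gives $\sqrt{\nu_{t-1}(I_j)}\le\sqrt{\nu_t(I_j)}+h$. Since block $j$ is light,
$$|Z_j|\le8h\sqrt\mu+4h^2\le\frac\varepsilon8+\frac{6\varepsilon}\alpha\le\frac\varepsilon4.$$
It follows that $|\Delta w\cdot b_j|\ge\varepsilon/4$. On the other hand, $\varepsilon\le15/\alpha$ implies $\varepsilon\le4\sqrt{\varepsilon/\alpha}$, and so
$$\|\Delta w\|^2+\sum_{l<j}(\Delta w\cdot b_l)^2\le\frac{6\varepsilon}\alpha+\Big(13\varepsilon+10\sqrt{\varepsilon/\alpha}\Big)^2\le\frac{4000\,\varepsilon}\alpha.$$
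Thus $v=\Delta w$ satisfies the condition of Lemma 1 at index $j$, with $\lambda=1$ and $\kappa=\alpha\varepsilon/64000=\mu/10$. There are at most $20d\Lambda/\mu$ light blocks.

**Case 2: heavy blocks.** Let $o_s=w_s\cdot x_s-\tau_{i_s}(\nu_s)\in[-3,3]$, and define vectors in $\mathbb R^{d+1}$ by
$$c_l=\big(x_{s_l^+}-x_{s_l^-},\ o_{s_l^-}-o_{s_l^+}\big),\qquad v_j=(w_{t_j},1).$$
They satisfy $\|c_l\|^2\le40$ and $\|v_j\|^2\le2$. By Eq. (3), $|w_t\cdot x_s-o_s-\tau_{i_s}(\nu_t)|\le12\varepsilon$ whenever $s\in A_\varepsilon$ and $s\le t$. Subtracting this relation for $s_l^-$ from the one for $s_l^+$ gives
$$|v_j\cdot c_l-4\nu_{t_j}(I_l)|\le24\varepsilon\qquad\text{for }l\le j.\tag{6}$$

Let $\mathcal H$ be the set of heavy blocks. We pass to a subset on which the terms with $l<j$ are small. Select each heavy block independently with probability $\mu/2$. For a fixed $j$, the sum of $\nu_{t_j}(I_l)$ over the selected $l<j$ has mean at most $\mu/2$, because the $I_l$ are disjoint. This sum is at most $\mu$ with probability at least $1/2$, independently of whether $j$ is selected. Keeping the selected blocks with this property, we find a set $J\subseteq\mathcal H$ such that
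$$|J|\ge\frac{\mu|\mathcal H|}4,\qquad\sum_{l\in J,\ l<j}\nu_{t_j}(I_l)\le\mu\quad\text{for all }j\in J.$$

Let $N=\lfloor25d\Lambda\rfloor$, which exceeds $24d\Lambda$. The assumption on $\alpha$ gives $24\varepsilon\sqrt N\le\mu$. Suppose that $|J|\ge N$, and let $J'$ consist of its first $N$ members. For each $j\in J'$, Eq. (6) yields
$$v_j\cdot c_j\ge3\mu,\qquad\Big(\sum_{l\in J',\ l<j}(v_j\cdot c_l)^2\Big)^{1/2}\le4\mu+24\varepsilon\sqrt N\le5\mu.$$
All $N$ indices therefore satisfy the condition of Lemma 1 for the sequence $(c_l)_{l\in J'}$, with $\lambda=\mu^2$ and $\kappa=1/3$. Since $N/\mu^2\le1/(576\varepsilon^2)\le T^2/576$, that lemma gives
$$N\le6(d+1)\ln(1+T^2)\le24d\Lambda,$$
a contradiction. Hence $|J|<25d\Lambda$ and $|\mathcal H|\le100d\Lambda/\mu$.

Together, the two cases give $M\le120d\Lambda/\mu$. Therefore $|A_\varepsilon|\le577(M+1)=O(d\Lambda/(\alpha\varepsilon))$. ∎

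We can now state the guarantee of the threshold learner.

**Theorem 7.** *For any sequence of $n\le T$ cuts and any $\theta\in\Theta$, the following hold.*

*(a) For every $\alpha>0$,*
$$\sum_t\psi(a_t)\le\alpha\big(\tfrac12+\ln k\big)+\tfrac52+\frac{45n}{2\alpha}.$$

*(b) If $k\le T$ and $\alpha=10^6\sqrt{d\Lambda}$, then $\sum_t\psi(a_t)=O(\sqrt d\,\Lambda^{3/2})$.*

**Proof.** Part (a) follows from Lemma 4 and the bound $\rho_t\le15/\alpha$ for $t\in A$.

For part (b), $A$ is covered by the sets $A_\varepsilon$ with $\varepsilon\in\{1/T,2/T,4/T,\dots\}$ and $\varepsilon<15/\alpha$. There are $O(\Lambda)$ such sets, so Lemma 6 gives
$$\sum_{t\in A}\rho_t\le\sum_\varepsilon2\varepsilon|A_\varepsilon|=O(d\Lambda^2/\alpha).$$
Lemma 4 then bounds the sum by $O(\alpha\Lambda+d\Lambda^2/\alpha)=O(\sqrt d\,\Lambda^{3/2})$. ∎

## 4. Prediction Formulation

From now on, $t$ indexes rounds. Given $x_t$ and the current parameters $(w,\nu)$, let $j=j_t\in\{0,\dots,k-1\}$ satisfy
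$$\tau_j(\nu)\le w\cdot x_t<\tau_{j+1}(\nu).$$
The current model places the value in $[j/k,(j+1)/k]$. Each of the two rules below sends a cut to the threshold learner only when the answer contradicts the model.

### 4.1 Prediction for the Symmetric Loss

The learner tosses a fair coin to choose between two actions:

1. Post $j/k$. If the answer is $-1$ and $j\ge1$, send the cut $(x_t,j,-1)$.
2. Post $(j+1)/k$. If the answer is $+1$ and $j+1<k$, send the cut $(x_t,j+1,+1)$.

### 4.2 Prediction for the Pricing Loss

A refused price is costly, so the learner usually prices below its estimate:

1. With probability $1-1/k$, post the *low price* $\max\{j-1,0\}/k$. If it is refused, send the cut $(x_t,j,-1)$.
2. With probability $1/k$, post the *high price* $(j+2)/k$. If it is accepted, send the cut $(x_t,j+1,+1)$.

Because $y_t\in[0,1]$, the levels of these cuts lie in $\{1,\dots,k-1\}$.

Under both rules, a cut has nonpositive margin at the current parameters when it is sent. We apply Theorem 7 with the comparator $\theta^*$ of Lemma 2. The quantity $a$ associated with a cut then satisfies $a\ge r(\theta^*)$. Consequently,
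$$a\ge|y_t-i/k|\ \text{ for a valid cut at level }i,\qquad a\ge-3\ \text{ for every cut.}\tag{7}$$

## 5. Theoretical Guarantees

### 5.1 Symmetric Loss

**Theorem 8.** *Let $C$ be the number of corrupted rounds. With $k=T$ and a choice of $\alpha$ that depends only on $d$ and $T$, the rule of Section 4.1 has symmetric regret*
$$O\Big(\min\big\{\sqrt d\,\Lambda^{3/2},\ \sqrt{T\Lambda}\big\}+\mathbb E[C]\Big).$$

**Proof.** Use either Theorem 7(b), or Theorem 7(a) with $\alpha=\sqrt{T/\Lambda}$, whichever gives the smaller bound. On every run, $\sum\psi(a)\le\Gamma$ for a fixed $\Gamma=O(\min\{\sqrt d\Lambda^{3/2},\sqrt{T\Lambda}\})$.

Let $D_t\le1$ be the distance from $y_t$ to $[j_t/k,(j_t+1)/k]$. The loss in round $t$ is at most $D_t+1/T$. Let $\chi_t$ indicate that $D_t>0$ and that the learner posts the endpoint nearer to $y_t$. Since $D_t$ is determined before the coin is tossed, $\mathbb E[\chi_tD_t]=\mathbb E[D_t]/2$.

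In an uncorrupted round, any cut that is sent is valid and has $\psi(a)\ge0$. If also $\chi_t=1$, then a cut is sent, and Eq. (7) gives $\psi(a)\ge D_t/2$. A cut sent in a corrupted round has $\psi(a)\ge-9/2$. The sum of $\chi_tD_t$ over uncorrupted rounds is therefore at most $2\Gamma+9C$. The corrupted rounds add at most $C$ to this sum. Taking expectations, the regret is at most $4\Gamma+20\,\mathbb E[C]+1$. ∎

### 5.2 Pricing Loss

**Theorem 9.** *With a choice of $k$ and $\alpha$ that depends only on $d$ and $T$, the rule of Section 4.2 has pricing regret*
$$O\Big(\min\big\{d^{1/4}\sqrt T\,\Lambda^{3/4},\ T^{2/3}\Lambda^{1/3}\big\}\Big).$$

**Proof.** All cuts are valid, and Eq. (7) shows that each has $a\ge1/k$. Let $S=\sum a=2\sum\psi(a)$. The number of cuts then satisfies $n\le kS$. We divide the rounds into three groups.

1. *The high price is posted.* Each such round loses at most 1, for an expected total of at most $T/k$.
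2. *The low price is refused.* Each such round loses at most 1 and sends a cut, for a total of at most $kS$.
3. *The low price is accepted.* The loss is at most $3/k+U_t$, where $U_t=\max\{y_t-(j_t+2)/k,\,0\}$.

The quantity $U_t$ is determined before the coin is tossed. If $U_t>0$, then with probability $1/k$ the high price is posted and accepted, which sends a cut with $a\ge U_t$. Hence $\mathbb E\sum_tU_t\le k\,\mathbb E[S]$, and the regret is at most
$$4T/k+2k\,\mathbb E[S].\tag{8}$$

For the first bound, take $\alpha$ as in Theorem 7(b), and let $\Gamma=O(\sqrt d\Lambda^{3/2})$, with $\Gamma\ge1$, be the bound given there. If $\Gamma\ge T$, the regret is at most $T\le\sqrt{T\Gamma}$. Otherwise take $k=\lceil\sqrt{T/\Gamma}\rceil\in[2,T]$. Since $S\le2\Gamma$, the expression in Eq. (8) is $O(\sqrt{T\Gamma})$.

For the second bound, take $\alpha=90k$. Theorem 7(a) and $n\le kS$ give
$$\frac S2\le90k\big(\tfrac12+\ln k\big)+\frac52+\frac S4,$$
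so $S=O(k\ln k)$. With $k=1+\lceil(T/\Lambda)^{1/3}\rceil$, the expression in Eq. (8) is $O(T^{2/3}\Lambda^{1/3})$. ∎

### 5.3 Lower Bounds

The bounds in this subsection hold for every randomized learner, regardless of running time. The contexts are fixed in advance.

**Theorem 10.** *Every learner has worst-case symmetric regret at least $\frac12\sqrt{\min\{d,T\}}$. If $C\le T$ corruptions are allowed, the regret is also at least $C/2$.*

**Proof.** Let $m=\min\{d,T\}$ and $u(z)=(1+z)/2$. Draw the first $m$ coordinates of $w^*$ independently and uniformly from $\{\pm1/\sqrt m\}$, and set the others to zero. Present the first $m$ standard basis vectors. Each value is uniform on $\frac12\pm\frac1{2\sqrt m}$ and independent of the past, so each of these rounds has expected loss at least $1/(2\sqrt m)$.

For the second claim, let $u$ be the constant 0 or the constant 1 with equal probability, and answer the first $C$ rounds as if the value were $1/2$. Each of these rounds has expected loss at least $1/2$. ∎

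The pricing lower bound repeats each context many times. We first bound the loss on one such run.

**Lemma 11.** *Suppose a context is repeated $m$ times. Conditionally on the past, let its value be $\ell+g$ with probability $\pi\le\frac12$ and $\ell$ otherwise, where $\ell\ge\frac12$ and $g>0$. Then the expected pricing loss of the run is at least $\min\{\frac14,\pi mg\}$.*

**Proof.** Fix the learner's randomness, and consider the $m$ prices it would post if all were accepted. If one of them exceeds $\ell$, the first such price is posted under both values. It is refused with probability at least $\frac12$, at a loss of at least $\frac12$. If none exceeds $\ell$, then with probability $\pi$ the learner loses at least $g$ in every round. ∎

**Theorem 12.** *Every learner has worst-case pricing regret*
$$\Omega\Big(\sqrt T+\min\big\{(d/\Lambda)^{1/4}\sqrt T,\ T^{2/3}\big\}\Big).$$

**Proof.** We give two constructions. In both, any leftover rounds repeat the last context and contribute nonnegative loss.

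**Construction 1.** Let $N=\lfloor\sqrt T\rfloor$ and fix a unit vector $w^*$. Run $i\in\{1,\dots,N\}$ repeats the context $(i/N)w^*$ for $N$ rounds. Its value is
$$\frac12+\frac{i-1+\xi_i}{2N},$$
where the $\xi_i\in\{0,1\}$ are independent fair bits. Successive values increase by an amount in $[0,1/N]$, so they are realized by a nondecreasing 1-Lipschitz link. Lemma 11 gives regret at least $N/4$.

**Construction 2.** Let
$$K=\Big\lfloor\min\Big\{\frac d{64\ln(2T^2)},\ (T/4)^{2/3}\Big\}\Big\rfloor.$$
If $K=0$, Construction 1 already proves the theorem. Otherwise set
$$N=\lfloor K^{1/4}\sqrt T\rfloor,\qquad m=\lfloor T/N\rfloor,\qquad\pi=\frac KN,\qquad g=\frac1{8\sqrt K}.$$
Then $2K\le N\le T$ and $\pi mg\ge T\sqrt K/(16N^2)\ge1/16$.

Draw $z_1,\dots,z_N$ independently and uniformly from $\{\pm1/\sqrt d\}^d$. Run $i$ repeats $z_i$ for $m$ rounds. Independently of the contexts, mark each run in turn as *good* with probability $\pi$, and stop marking once $2K$ runs are good. Good runs have value $\frac12+g$, and the others have value $\frac12$.

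By Markov's inequality, marking has not yet stopped at the start of run $i$ with probability at least $\frac12$. Lemma 11 therefore gives an expected total loss of at least $N/32$.

It remains to realize these values in our model. Let $Q$ be the set of good runs. Given $Q$ and $z_i$, the quantity $\sum_{l\in Q\setminus\{i\}}z_l\cdot z_i$ is a sum of at most $2Kd$ independent symmetric terms $\pm1/d$. By Hoeffding's inequality, its absolute value exceeds $\frac14$ with probability at most $2e^{-d/(64K)}\le T^{-2}$. With probability at least $1-1/T$, this happens for no $i$.

On that event, $v=\sum_{l\in Q}z_l$ satisfies $v\cdot z_i\in[\frac34,\frac54]$ for $i\in Q$ and $v\cdot z_i\le\frac14$ for $i\notin Q$. In particular, $\|v\|^2\le\frac54|Q|\le4K$. The vector $w^*=v/(2\sqrt K)$ thus lies in $\mathbb B^d$. Its score is at least $3g$ on good runs and at most $g$ on the others. The link
$$u(z)=\tfrac12+\min\{g,\ \max\{z-g,0\}\}$$
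then produces the required values.

The complementary event contributes at most 1 to the expected loss. Hence some admissible instance has regret at least $N/32-1$. Combining this with Construction 1 proves the theorem. ∎

## 6. Optimization

The only nontrivial computation in our algorithms is finding a point that satisfies Eq. (1). We count real arithmetic operations, including logarithms and square roots.

**Theorem 13.** *The algorithms of Theorems 8 and 9 run in time polynomial in $d$ and $T$.*

**Proof.** On $\Theta$, the Hessian of $R$ lies between $\alpha I$ and $4\alpha kI$. An active penalty has $\rho_s>1/T$ and $\|\nabla f_s\|^2\le1+16k$. All other terms of an update objective $G$ are affine. Hence $G$ is $\alpha$-strongly convex and $\beta$-smooth on $\Theta$, where
$$\beta=4\alpha k+T^2(1+16k)/12.$$

Apply projected gradient descent, $\theta^+=\Pi_\Theta(\theta-\nabla G(\theta)/\beta)$. This map is a contraction with factor $1-\alpha/\beta$. The diameter of $\Theta$ is less than 3, so the projection inequality and smoothness give
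$$\langle\nabla G(\theta^+),\theta'-\theta^+\rangle\ge-6\beta\|\theta^+-\theta\|\quad\text{for all }\theta'\in\Theta.$$
Eq. (1) holds once $\|\theta^+-\theta\|\le1/(6\beta T)$, which takes $O((\beta/\alpha)\log(\beta T))$ iterations.

Each iteration evaluates a gradient and projects onto a ball and a shifted simplex, at a cost of $O(Td+k\log k)$ operations. In all our parameter choices, $\alpha$, $1/\alpha$ and $k$ are polynomially bounded, and there are at most $T$ updates. ∎

## 7. Conclusions

We determined the minimax regret of contextual search and pricing with an unknown monotone Lipschitz link, up to polylogarithmic factors, and attained it in polynomial time. For the symmetric loss, not knowing the link costs at most a factor of $O(\log^{3/2}T)$ over the linear case. For pricing, the optimal regret is $\tilde\Theta(d^{1/4}\sqrt T)$ until $d$ reaches about $T^{2/3}$, and $\tilde\Theta(T^{2/3})$ beyond that point.

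The exact logarithmic factors remain open. It is also open whether an efficient deterministic learner can attain the symmetric-loss rate, and how the optimal pricing regret depends on corruptions.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

D. S. Atkinson and P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming*, 1995.

M. C. Cohen, I. Lobel, and R. Paes Leme. Feature-based dynamic pricing. *Management Science*, 2020.

K. Crammer and Y. Singer. Pranking with ranking. *NIPS*, 2001.

I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

J. Fan, Y. Guo, and M. Yu. Policy optimization using semiparametric models for dynamic pricing. *Journal of the American Statistical Association*, 2024.

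R. Fathony, K. Asif, A. Liu, M. A. Bashiri, W. Xing, S. Behpour, X. Zhang, and B. D. Ziebart. Consistent robust adversarial prediction for general multiclass classification. arXiv:1812.07526, 2018.

A. Gupta et al. Optimal and efficient online inverse optimization. Preprint, 2026. Cited from memory; no result of it is used here.

D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 2000.

L. Hu, K. Tian, and C. Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.

S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.

A. T. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. *COLT*, 2009.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

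A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

I. Lobel, R. Paes Leme, and A. Vladu. Multidimensional binary search for contextual decision-making. *Operations Research*, 2018.

J. Mao, R. Paes Leme, and J. Schneider. Contextual pricing for Lipschitz buyers. *NeurIPS*, 2018.

P. McCullagh. Regression models for ordinal data. *Journal of the Royal Statistical Society, Series B*, 1980.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.

R. Paes Leme and J. Schneider. Contextual search via intrinsic volumes. *FOCS*, 2018.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 2015.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.

S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
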